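# Lower bounds on the lift-and-project rank of stable set polytopes from a single semidefinite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Lovász–Schrijver semidefinite operator on the edge relaxation of the stable set problem, and show that the base case of a lower-bound analysis always propagates to the later iterations. Let $G$ be any graph whose complement has theta number at most $k$, where $k\ge 2$. This holds, in particular, if the point with all coordinates $1/k$ survives one iteration. Then the point with all coordinates $(7t)^{-8k}$ survives $t$ iterations, for every $t\ge1$. Under the hypothesis on the theta number, the exponent is optimal up to an absolute constant factor, for each fixed $k\ge3$ and all large $t$. It follows that such a graph, if nonbipartite, has rank at least $\frac17\chi_f(G)^{1/(8k)}$, where $\chi_f$ is the fractional chromatic number.

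*MSC:* 90C10; 90C22; 90C27; 05C69

*Keywords:* Lift-and-project; Semidefinite programming; Stable set; Theta number; Commutative maps

## 1. Introduction

The lift-and-project operators $N$ and $N_+$ of Lovász and Schrijver [18] tighten a relaxation of a 0-1 problem step by step, until the integral hull is reached. To bound the number of steps from below, one exhibits a fractional point that survives many of them. For $N_+$, this requires positive semidefinite matrices at every step.

Hong and Tunçel [14], extending work of Cook and Dash [6], organized several such proofs into one scheme. The point has equal coordinates, and positive semidefiniteness is checked only in a base case. The later matrices are obtained by transporting earlier ones along maps that commute with the operators, and then averaging, possibly with integer points. That the average gains an iteration is verified example by example, using the symmetry of the instance. This suggests a question: *is the base case enough by itself?* More precisely, if a uniform point survives one iteration on an instance with no symmetry, which uniform point must survive $t$ iterations?

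For $N$, an elementary argument works for every lower comprehensive relaxation: multiplying a point by $t/(t+1)$ carries it from iteration $t$ to iteration $t+1$. For $N_+$, no dimension-free statement holds in this generality, even with three variables per constraint.

Our main result is that one does hold for graphs. Let $1/\chi_t(G)$ be the largest common coordinate of a uniform point that survives $t$ iterations of $N_+$ on the edge relaxation of the stable set problem. If $\vartheta(\overline G)\le k$ and $k\ge2$, we prove that

$$\chi_t(G)\le(16k/t)^{3t}\quad\text{for }1\le t\le k,\qquad \chi_t(G)\le(13t/k)^{8k}\quad\text{for }t\ge k.$$

The hypothesis holds whenever $\chi_1(G)\le k$. Conversely, for fixed $k\ge3$ and large $t$, we construct graphs with $\vartheta(\overline G)\le k$ and $\chi_t(G)\ge t^{ck}$, where $c>0$ is absolute. In this range the worst case is therefore $t^{\Theta(k)}$.

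The closest earlier statement valid for all graphs concerns $N$: the point with coordinates $1/(t+2)$ survives $t$ iterations [18]. Lower bounds for $N_+$ have been obtained for particular families. These include random graphs [9], where a constant factor is lost in every iteration; Frankl–Rödl graphs [12]; graphs of extremal rank [2]; and graphs produced by hardness reductions [22]. The recent hardness theorem for stable sets in 3-colorable graphs [20] also concerns specially constructed instances. Our result says that *every* graph with bounded $\vartheta(\overline G)$ and polynomially small stability ratio needs polynomially many iterations. We know of no earlier bound on $\chi_t(G)$ in terms of $t$ and $\vartheta(\overline G)$ alone. For the Lasserre hierarchy no such bound exists, by a theorem of Kauers et al. [16].

The proof combines two known devices. One is to apply a polynomial to the entries of a Gram matrix, as in [5,12]. The other is that the nodes correlated with a fixed node have a better vector coloring than the whole graph; see [15] for neighborhoods and [3] for other correlations. We take a polynomial of degree about $\log t$. Fixing a variable then has almost no effect, except on subgraphs on which the theta parameter has dropped by a constant. The commutative embeddings of [14] let us treat those subgraphs by induction.

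Section 2 reviews the operators and treats $N$. Section 3 proves the main theorem. Section 4 gives its consequences and the matching examples, which rest on a counting statement proved in the Appendix.

## 2. The operators and their commutative maps

Let $P\subseteq[0,1]^d$ be closed and convex, and let $K:=\{\lambda(1,x):x\in P,\ \lambda\ge0\}\cup\{0\}$ be its homogenization, with coordinates $0,1,\dots,d$. We write $e_i$ for the unit vectors, $f_i:=e_0-e_i$, and $\bar e$ for a vector of ones. The set $M(K)$ consists of the symmetric matrices $Y$ with

$$\operatorname{diag}(Y)=Ye_0,\qquad Ye_i,\ Yf_i\in K\quad(1\le i\le d),\tag{1}$$

and $M_+(K)$ consists of its positive semidefinite members. Let $N(K):=M(K)e_0$ and $N_+(K):=M_+(K)e_0$. The symbol $N_\sharp$ stands for either operator, $N_\sharp^t$ for its $t$th iterate, and $N_\sharp^t(P):=\{x:(1,x)\in N_\sharp^t(K)\}$.

We need the following case of commutativity.

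**Lemma 1** (Hong and Tunçel [14, Corollary 9 and Lemma 10]). *Suppose that row $0$ of $L$ is $e_0$ and every other row is $0$, $e_0$ or some $e_i$. If $K$ and $\tilde K$ are homogenizations with $LK\subseteq\tilde K$, then $LN_\sharp^t(K)\subseteq N_\sharp^t(\tilde K)$ for all $t\ge 0$.*

The operators also respect the faces of the cube [6,13]:

$$N_\sharp^t(P)\cap\{x:x_i=1\}=N_\sharp^t(P\cap\{x:x_i=1\}).\tag{2}$$

The set $P$ is *lower comprehensive* if $0\le y\le x\in P$ implies $y\in P$. In that case Lemma 1 applies to the map that sets one coordinate to zero. By convexity, every $N_\sharp^t(P)$ is then lower comprehensive.

For $N$, our question is answered by mixing with an arrow matrix, as in the knapsack recursion of [14, Section 4.2]. The matrix $\operatorname{Arrow}(u)$ has $(1,u)$ as its row $0$, its column $0$ and its diagonal, and is zero elsewhere.

**Proposition 2.** *If $P$ is lower comprehensive, then $\frac{t}{t+1}N^t(P)\subseteq N^{t+1}(P)$ for all $t\ge0$.*

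**Proof.** We use induction on $t$, for all $P$ at once. The case $t=0$ holds because a nonempty $P$ contains $0$. Let $t\ge1$, $Y\in M(N^{t-1}(K))$ and $Ye_0=(1,x)$. Put $\mu:=(t-1)/t$ and

$$Y':=\frac{t-1}{t+1}\,Y+\frac2{t+1}\operatorname{Arrow}(x/2).$$

This matrix is symmetric, and $\operatorname{diag}(Y')=Y'e_0=(1,\frac t{t+1}x)$.

If $x_i=0$, then $Y'e_i=0$. Otherwise $Ye_i=x_i(1,v)$ with $v\in N^{t-1}(P)$ and $v_i=1$, and

$$Y'e_i=\frac{t\,x_i}{t+1}\,\bigl(1,\ \mu v+(1-\mu)e_i\bigr).$$

The face $x_i=1$ of $P$ is lower comprehensive in the other coordinates. So (2), Lemma 1 and the induction hypothesis give $Y'e_i\in N^t(K)$.

Next, write $Yf_i=(1-x_i)(1,w)$ with $w\in N^{t-1}(P)$. Then

$$Y'f_i=\frac{t(1-x_i)}{t+1}\,(1,\mu w)+\frac1{t+1}\,(1,\ x-x_ie_i).$$

The first term lies in $N^t(K)$ by the induction hypothesis. The second does because $N^t(P)$ is lower comprehensive. Hence $Y'\in M(N^t(K))$. □

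**Remark 3.** For $N_+$, no factor independent of $d$ suffices. Let $P$ be defined in $[0,1]^d$ by $x_i+x_j+x_l\le2$ for all distinct $i,j,l$. The moment matrix of independent fair bits shows that $\frac12\bar e\in N_+(P)$. Each face $x_i=1$ is the edge relaxation of a clique, for which one iteration of $N_+$ gives the clique inequality [18]. Thus, by (2), every $Y\in M_+(N_+(K))$ with $Ye_0=(1,x)$ satisfies

$$(\bar e^{\mathrm T}x)^2\le\sum_{i,j\ge1}Y_{ij}\le2\,\bar e^{\mathrm T}x.$$

So the second iteration lowers the largest uniform point from at least $\frac12\bar e$ to at most $\frac2d\bar e$.

## 3. Lower-bound analysis without symmetry

### 3.1. The parameters $\chi_t$ and $\kappa$

Let $G=(V,E)$ be a graph with stability number $\alpha(G)$. From now on,

$$P:=\{x\in[0,1]^V:x_i+x_j\le1\ \text{ for all }ij\in E\},$$

and $N_+^t(G):=N_+^t(P)$. The rank $r_+(G)$ is the least $t$ for which $N_+^t(G)$ is the stable set polytope.

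The theta body $\mathrm{TH}(G)$ consists of those $x$ for which some positive semidefinite $Y$ has $\operatorname{diag}(Y)=Ye_0=(1,x)$ and $Y_{ij}=0$ for all $ij\in E$. The maximum of $\bar e^{\mathrm T}x$ over it is $\vartheta(G)$. By [18],

$$N_+(G)\subseteq\mathrm{TH}(G),\qquad r_+(G)\le\alpha(G).\tag{3}$$

For $z\in\mathbb R_+^V$, define

$$\|z\|_t:=\min\{\lambda:(\lambda,z)\in N_+^t(K)\},\qquad\chi_t(G):=\|\bar e\|_t.$$

Then $(\lambda,z)\in N_+^t(K)$ if and only if $\lambda\ge\|z\|_t$. The function $\|\cdot\|_t$ is finite, positively homogeneous, subadditive and monotone, and $\|z\|_t\ge\max_jz_j$. We have $\chi_0(G)\le2$, and $\chi_t(G)=\chi_f(G)\ge|V|/\alpha(G)$ for $t\ge r_+(G)$.

Let $\mathbf 1_U$ be the incidence vector of a nonempty set $U\subseteq V$. Lemma 1, applied to the embedding that pads with zeros, gives

$$\|\mathbf 1_U\|_t\le\chi_t(G[U]).\tag{4}$$

**Definition 4.** A *$k$-representation* of $G$ is a positive semidefinite matrix $A\in\mathbb R^{V\times V}$ with $A_{ij}=-1$ for all $ij\in E$ and $A_{ii}\le k-1$ for all $i$. The least $k$ for which one exists is denoted by $\kappa(G)$.

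This is the strict vector chromatic number, which equals $\vartheta(\overline G)$ [15]. It is $1$ if $E=\emptyset$ and at least $2$ otherwise.

If $Y$ certifies $x\in\mathrm{TH}(G)$, then the matrix with entries $Y_{ij}/(x_ix_j)-1$ is positive semidefinite on the support of $x$. Therefore

$$x\in\mathrm{TH}(G)\ \text{ and }\ x_j\ge1/k\text{ for all }j\in U\quad\Longrightarrow\quad\kappa(G[U])\le k.\tag{5}$$

In particular, $\kappa(G)\le\chi_1(G)$.

**Theorem 5.** *Let $k\ge2$ be real, let $\kappa(G)\le k$, and let $t\ge1$. Then*

$$\chi_t(G)\le\begin{cases}(16k/t)^{3t}&\text{if }t\le k,\\ (13t/k)^{8k}&\text{if }t\ge k.\end{cases}$$

*In both cases, $(7t)^{-8k}\,\bar e\in N_+^t(G)$.*

### 3.2. Gaining one iteration

**Lemma 6.** *Let $B\in\mathbb R^{V\times V}$ be symmetric and entrywise nonnegative. Suppose that $B_{ij}=0$ for all $ij\in E$ and that $B-\bar e\bar e^{\mathrm T}$ is positive semidefinite. Then*

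$$\chi_{t+1}(G)\le\max\Bigl\{\chi_t(G)+1,\ \max_{i\in V}\|Be_i\|_t\Bigr\}.$$

**Proof.** Denote the right-hand side by $1/p$. Since $B_{ij}\le\|Be_i\|_t$, we have $pB_{ij}\le1$ for all $i,j$. Define

$$Y_{00}:=1,\qquad Y_{0i}=Y_{i0}=Y_{ii}:=p,\qquad Y_{ij}:=p^2B_{ij}\quad(i,j\in V,\ i\ne j).$$

The Schur complement of $Y_{00}$ is

$$p^2(B-\bar e\bar e^{\mathrm T})+\operatorname{Diag}(p-p^2B_{ii}),$$

so $Y$ is positive semidefinite.

We have $Yf_i=(1-p,z)$ with $0\le z\le p\bar e$. Thus $\|z\|_t\le p\chi_t(G)\le1-p$, and $Yf_i\in N_+^t(K)$.

Let $L_i$ replace coordinate $i$ by coordinate $0$, set the coordinates of the neighbors of $i$ to zero, and keep the others. Then $L_iK\subseteq K$. As $B$ vanishes on the edges, $Ye_i=p\,L_i(1,pBe_i)$. The choice of $p$ gives $(1,pBe_i)\in N_+^t(K)$, so $Ye_i\in N_+^t(K)$ by Lemma 1. Hence $p\bar e\in N_+^{t+1}(G)$. □

### 3.3. Subgraphs correlated with a node

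The next lemma will control the large entries of $Be_i$. With $s=1$ and the minus sign, it contains the familiar fact that passing to a neighborhood lowers the vector chromatic number by one [15].

**Lemma 7.** *Let $A$ be a $k$-representation of $G$, where $k\ge2$. Fix $i\in V$, a sign $\pm$ and $s\ge\frac12$. If $U:=\{j:\pm A_{ij}\ge s\}$ is nonempty, then $\kappa(G[U])\le k-s/2$.*

**Proof.** Write $A_{jl}=a_j^{\mathrm T}a_l$. Since $U\ne\emptyset$, the Cauchy–Schwarz inequality gives $s\le k-1$. Put

$$w_j:=(1,a_j),\qquad v:=\Bigl(1,\ \pm\frac s{k-1}a_i\Bigr),\qquad g:=1+\frac{s^2}{k-1}.$$

Then $v^{\mathrm T}v\le g$, and $v^{\mathrm T}w_j\ge g$ for $j\in U$. So the unit vector $u$ in the direction of $v$ satisfies $u^{\mathrm T}w_j\ge\sqrt g$ on $U$. The vectors $w_j/(u^{\mathrm T}w_j)-u$, for $j\in U$, have inner products

$$\frac{1+A_{jl}}{(u^{\mathrm T}w_j)(u^{\mathrm T}w_l)}-1.$$

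These equal $-1$ on the edges and are at most $k/g-1$ on the diagonal. Therefore

$$\kappa(G[U])\le\frac kg=k-\frac{ks^2}{k-1+s^2}.$$

If $s\le1$, the last fraction is at least $s^2\ge s/2$. If $1\le s\le k-1$, it is at least $s$, because $(s-1)(k-1-s)\ge0$. □

### 3.4. The induction

The two lemmas lead to a recursion in which every term has one iteration less, and all terms but one also have a smaller value of $\kappa$. We solve it with two free parameters.

**Lemma 8.** *Let $T$ be a positive odd integer and let $0<y<1$. Put*

$$b_l:=\Bigl(1+\bigl(\tfrac{l+1}2\bigr)^T\Bigr)^2\quad(l\ge0),\qquad\lambda:=b_0+2\sum_{l\ge1}b_l\,y^l.$$

*Then, for every graph $G$ and every $t\ge0$,*

$$\chi_t(G)\le2\lambda^t\,y^{-4(\kappa(G)-1)}.\tag{6}$$

**Proof.** The bound is clear for $t=0$ and for graphs without edges. Assume that it holds at $t$ for all graphs. Let $k:=\kappa(G)\ge2$, let $A$ be a $k$-representation, and let $\Phi$ be the right-hand side of (6). Define

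$$B_{ij}:=\bigl(1+(A_{ij})^T\bigr)^2.$$

This matrix is nonnegative, and it vanishes on the edges because $T$ is odd. The entries of $B-\bar e\bar e^{\mathrm T}$ are $2(A_{ij})^T+(A_{ij})^{2T}$, so it is positive semidefinite by the Schur product theorem.

Fix $i$, and let $U_l^\pm:=\{j:\pm A_{ij}\ge l/2\}$ for $l\ge1$. For every $l\ge 0$, if $l/2\le|A_{ij}|<(l+1)/2$, then $B_{ij}\le b_l$. Hence

$$Be_i\le b_0\,\bar e+\sum_{l\ge1}b_l\bigl(\mathbf 1_{U_l^+}+\mathbf 1_{U_l^-}\bigr).$$

By Lemma 7, a nonempty $U_l^\pm$ has $\kappa(G[U_l^\pm])\le k-l/4$. So (4) and the induction hypothesis give $\|\mathbf 1_{U_l^\pm}\|_t\le y^l\Phi$. Consequently $\|Be_i\|_t\le\lambda\Phi$.

Finally, $\lambda-1\ge2b_1y=8y$ and $\Phi\ge1/y$, so $\chi_t(G)+1\le\Phi+1\le\lambda\Phi$. Lemma 6 now gives $\chi_{t+1}(G)\le\lambda\Phi$. □

**Proof of Theorem 5.** *Case 1: $t\le k$.* Take $T=1$ and $y=(1+t/k)^{-1}$. Since $(l+3)^2\le9\binom{l+2}2$,

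$$\lambda\le\frac12\sum_{l\ge0}(l+3)^2y^l\le\frac9{2(1-y)^3}\le\frac92\Bigl(\frac{2k}t\Bigr)^3.$$

Also $y^{-4k}\le e^{4t}$. As $9e^4<8^3$, inequality (6) gives

$$\chi_t(G)\le(9e^4)^t(2k/t)^{3t}\le(16k/t)^{3t}.$$

The last expression increases with $t$ on $(0,k]$, so it is at most $16^{3k}\le7^{8k}$.

*Case 2: $t\ge k$.* Let $T$ be the least positive odd integer with $R:=2^T\ge t/k$. Then $2\le R\le4t/k$. Take $y=1/(2R^2)$. For $l\ge1$ we have $(l+1)/2\le2^{l-1}$, and hence $b_l\le4R^{2(l-1)}$. Thus

$$\lambda\le\Bigl(1+\frac1R\Bigr)^2+\frac8{R^2}\le1+\frac{13}{2R},$$

and $\lambda^t\le e^{13k/2}$. By (6),

$$\chi_t(G)\le e^{13k/2}(\sqrt2R)^{8k}\le\bigl(4\sqrt2\,e^{13/16}\,t/k\bigr)^{8k}\le(13t/k)^{8k}.$$

Since $k\ge2$, this is at most $(7t)^{8k}$. □

For integer $k$, both bounds are at most a fixed power of $\binom{k+t}{t}$. Thus the theorem has the form of the Erdős–Szekeres bound on Ramsey numbers [7], with $\kappa$ in place of the clique number and the number of iterations in place of the stability number.

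## 4. Consequences and extremal examples

### 4.1. Ranks and nonuniform points

Taking $t=r_+(G)$ in Theorem 5 gives a rank bound in terms of two classical parameters.

**Corollary 9.** *Every nonbipartite graph satisfies*

$$r_+(G)\ge\tfrac17\,\chi_f(G)^{1/(8\vartheta(\overline G))}.$$

The point in the base case need not be uniform.

**Corollary 10.** *Let $G$ have $n$ nodes, let $x\in\mathrm{TH}(G)$ and let $t\ge1$. Define $z_j:=(8t)^{-16/x_j}$, with $z_j:=0$ if $x_j=0$. Then $z\in N_+^t(G)$. In particular,*

$$\max\{\bar e^{\mathrm T}w:w\in N_+^t(G)\}\ge n\,(8t)^{-16n/\vartheta(G)}.$$

**Proof.** For $l\ge2$, let $U_l:=\{j:x_j>0,\ \lfloor2/x_j\rfloor=l\}$. These sets partition the support of $x$. On $U_l$ we have $x_j\ge1/l$ and $z_j\le(8t)^{-8l}$. By (4), (5) and Theorem 5,

$$\|z\|_t\le\sum_{l\ge2}(8t)^{-8l}(7t)^{8l}<1.$$

The function $u\mapsto e^{-a/u}$ is convex on $[0,1]$ when $a\ge2$. The second claim follows from Jensen's inequality, applied to an $x$ attaining $\vartheta(G)$. □

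So, on any sequence of graphs, a bounded number of iterations of $N_+$ certifies $\alpha(G)=o(n)$ only if $\vartheta(G)=o(n)$.

### 4.2. Frankl–Rödl graphs

For $m$ divisible by $8$, let $F_m$ have the $n=2^m$ nodes $\{-1,1\}^m$, with $u$ and $v$ adjacent when $u^{\mathrm T}v=-m/2$. The matrix with entries $2u^{\mathrm T}v/m$ is a 3-representation. By the Frankl–Rödl theorem [11] (see [16, Theorem 1.8]), there is an absolute $c_0>0$ such that

$$\alpha(F_m)\le n^{1-c_0}\quad\text{for all large }m.\tag{7}$$

By Theorem 5, the maximum of $\bar e^{\mathrm T}x$ over $N_+^t(F_m)$ is at least $n(7t)^{-24}$. Hence an integrality gap of $n^{c_0/2}$ remains for all $t\le\frac17n^{c_0/48}$. In contrast, sum-of-squares proofs of degree four certify $\alpha(F_m)=o(n)$ [16]. This is why Theorem 5 has no analogue for the Lasserre hierarchy.

### 4.3. Graphs attaining the order of the exponent

We now show that the exponent must grow linearly in $k$. In view of (3), it suffices to find graphs with $\kappa\le k$ and $\alpha\le n^{O(1/k)}$. This is the order of the lower bounds on $\alpha$ in [1,15].

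As in [8,10], we take a random induced subgraph of a structured graph. The examples of [10] require only $A_{ij}\le-1$ on the edges. We need equality, and therefore count pairs with one exact inner product.

Let $V_m$ be the set of the $4^m$ pairs $(S,\sigma)$ with $S\subseteq[m]:=\{1,\dots,m\}$ and $\sigma\in\{-1,1\}^m$. Put

$$\langle(S,\sigma),(S',\sigma')\rangle:=\sum_{i\in S\cap S'}\sigma_i\sigma_i'.$$

This is a Gram matrix with diagonal at most $m$. Let $H_{m,\varepsilon}$ be the graph on $V_m$ in which $u$ and $v$ are adjacent when $\langle u,v\rangle=-\lceil\varepsilon m\rceil$. Dividing the Gram matrix by $\lceil\varepsilon m\rceil$ shows that

$$\kappa(H_{m,\varepsilon})\le1+1/\varepsilon.\tag{8}$$

**Proposition 11.** *There is an absolute constant $C\ge1$ with the following property. Let $0<\varepsilon\le10^{-7}$, and let $m$ be sufficiently large in terms of $\varepsilon$. Then every $U\subseteq V_m$ with $|U|\ge e^{-\varepsilon m}4^m$ contains at least $e^{-C\varepsilon^2m}|U|^2$ ordered pairs that are adjacent in $H_{m,\varepsilon}$.*

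The essential feature is the exponent $\varepsilon^2$ in the conclusion, against $\varepsilon$ in the hypothesis. The proof is in the Appendix.

**Theorem 12.** *There is an absolute constant $c>0$ such that, for every $k\ge3$ and every $t$ sufficiently large in terms of $k$, some graph $G$ satisfies*

$$\kappa(G)\le k,\qquad r_+(G)\le t,\qquad\chi_t(G)=\chi_f(G)\ge t^{ck}.$$

**Proof.** Let $k_0:=\max\{8C,\,10^7+1\}$. If $k<k_0$, take the largest $F_m$ with at most $t$ nodes. By (3) and (7), its rank is at most $t$ and $\chi_t(F_m)\ge(t/256)^{c_0}$. This suffices when $c\le c_0/(2k_0)$.

Now let $k\ge k_0$. We use the counting lemma of Kleitman and Winston [17], in the form given in [21, Lemma 1]. It concerns a graph on $\nu$ nodes in which every set $U$ of at least $R$ nodes spans at least $\beta\binom{|U|}2$ edges. If $q$ is an integer with $R\ge e^{-\beta q}\nu$, then for every $r\ge q$ the graph has at most $\binom\nu q\binom R{r-q}$ stable sets of size $r$.

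Put $\varepsilon:=1/(k-1)$ and $m:=\lfloor\ln t/(2C\varepsilon^2)\rfloor$. By Proposition 11, the lemma applies to $H_{m,\varepsilon}$ with

$$\nu=4^m,\quad R=\lceil e^{-\varepsilon m}\nu\rceil,\quad\beta=e^{-C\varepsilon^2m},\quad q=\lceil m/\beta\rceil,\quad r=(m+1)q.$$

Choose $n:=\lfloor\nu/R\rfloor\le e^m$ distinct nodes uniformly at random. For large $m$, the expected number of stable sets of size $r$ among them is at most

$$\nu^q\,\frac{R^{mq}}{(mq)!}\Bigl(\frac n\nu\Bigr)^{r}\le\frac{n^q}{(mq)!}\le\frac{e^{mq}}{(mq)!}<1.$$

So some induced subgraph $G$ on $n$ nodes has $\alpha(G)<r\le e^{2C\varepsilon^2m}\le t$. By (8), $\kappa(G)\le k$, and by (3), $r_+(G)\le t$. Since $n\ge\frac12e^{\varepsilon m}$, for large $t$ we obtain

$$\chi_t(G)\ge\frac nt\ge\frac13\,t^{(k-1)/(2C)-1}\ge t^{k/(4C)}.\qquad\square$$

These graphs also show that the exponent in Corollary 9 has the right order.

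## 5. Conclusion

For the edge relaxation of the stable set problem, one positive semidefinite matrix and the commutative maps yield a lower-bound analysis for all iterations, on every graph. For fixed $k\ge3$ and large $t$, the supremum of $\chi_t(G)$ over graphs with $\vartheta(\overline G)\le k$ is $t^{\Theta(k)}$. Two matters are not settled here:

- Theorem 12 fixes $k$ and lets $t$ grow. We have not shown that the first bound of Theorem 5 has the right order when $t$ is fixed and $k$ grows.
- Our examples are extremal for the hypothesis $\kappa(G)\le k$. Lemma 6 with $B_{ij}=(1+A_{ij})^2$ gives $\chi_1(G)\le2\kappa(G)^2$. Under the stronger hypothesis $\chi_1(G)\le k$, our results therefore only place the optimal exponent between the orders $\sqrt k$ and $k$, for large $k$.

## Appendix A. Proof of Proposition 11

Proposition 11 is a counting statement of Frankl–Rödl type [11]. Related anticoncentration results for inner products of large sets appear in [4]. We use a coordinate-by-coordinate coupling, in the manner of Marton [19], to steer the inner product to its target.

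Throughout, $\varepsilon\le10^{-7}$ is fixed, $m\to\infty$, and $s:=\lceil\varepsilon m\rceil$. Entropy $H$ is measured with natural logarithms.

Call a random vector $\sigma\in\{-1,1\}^m$ *dense* if it is uniform on a set of size at least $e^{-2\varepsilon m}2^m$. For $J\subseteq[m]$, put $h(J):=|J|\ln2-H(\sigma_J)$. For $i\in J$, the difference

$$h(J)-h(J\setminus i)=\ln2-H(\sigma_i\mid\sigma_{J\setminus i})$$

is nonnegative and nondecreasing in $J$. For dense $\sigma$, it follows that $0\le h(J)\le2\varepsilon m$. Pinsker's inequality gives

$$\mathbb E\bigl[\mathbb E[\sigma_i\mid\sigma_{J\setminus i}]^2\bigr]\le2\bigl(h(J)-h(J\setminus i)\bigr).\tag{9}$$

Call $i\in J$ *predictable in $J$* if $h(J)-h(J\setminus i)>160\varepsilon$. This depends only on the law of $\sigma$. Such an index is also predictable in every superset of $J$.

**Lemma 13.** *Let $\sigma$ be dense and let $S'$ be a uniformly random subset of $[m]$. The probability that at least $m/20$ indices are predictable in $S'$ is at most $e^{-m/160}$.*

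**Proof.** Start with $W=[m]$. While some untested index is predictable in $W$, test whether the least such index belongs to $S'$, and delete it from $W$ if it does not. The outcomes of the tests are independent fair coins. Each deletion lowers $h(W)$ by more than $160\varepsilon$, so there are at most $m/80$ deletions.

We always have $S'\subseteq W$. Thus, at termination, every index predictable in $S'$ has been tested. In the event under consideration there are at least $w:=\lceil m/20\rceil$ tests, and at most $w/4$ of the first $w$ are deletions. By Hoeffding's inequality this has probability at most $e^{-w/8}$. □

**Lemma 14.** *Let $\sigma$ and $\sigma'$ be independent and dense. Let $J\subseteq[m]$ satisfy $|J|\equiv s\pmod2$. Suppose that $J$ contains a set $I$ of $\ell:=\lceil m/10\rceil$ indices, none of which is predictable in $J$ for $\sigma$ or for $\sigma'$. Put $\delta:=10^5\varepsilon$. Then, for large $m$,*

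$$\mathbb P\Bigl[\sum_{i\in J}\sigma_i\sigma_i'=-s\Bigr]\ge\frac1{16}e^{-4\delta^2m}.$$

**Proof.** First reveal both vectors on $J\setminus I$. In each step $j=1,\dots,\ell$, choose an unrevealed index of $I$ uniformly at random and reveal both vectors there. Let $\mathcal F_j$ be the history after step $j$. Let $X_j$ be $s$ plus the sum of $\sigma_i\sigma_i'$ over the revealed indices. We must bound $\mathbb P[X_\ell=0]$ from below.

*The starting position.* Expose $J\setminus I$ in a fixed order, and let $b_i,b_i'$ be the successive conditional means of $\sigma_i,\sigma_i'$. The sum $\sum(\sigma_i\sigma_i'-b_ib_i')$ is a martingale sum of variance at most $m$. By (9) and telescoping, $\mathbb E\sum b_i^2\le4\varepsilon m$, and likewise for $b'$. Hence

$$\mathbb E|X_0|\le s+\sqrt m+4\varepsilon m\le6\varepsilon m,\qquad\mathbb P\bigl[|X_0|>600\varepsilon m\bigr]\le0.01.\tag{10}$$

*A second law for the process.* Once the index of step $j$ has been chosen, let $a,a'$ be the conditional means under $\mathbb P$ of the two signs to be revealed. Let $\ell':=\lceil\delta^2m\rceil$. Put $\delta_j:=\delta$ in the first $\ell-\ell'$ steps (the first phase), and $\delta_j:=\frac14$ in the last $\ell'$ steps (the second phase). Note that $\delta\le0.01$. Define

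$$c_j:=\begin{cases}-\delta_j\operatorname{sign}(X_{j-1})&\text{if }a^2+a'^2\le\frac14,\\0&\text{otherwise.}\end{cases}$$

Under the law $\mathbb Q$, the initial revelation and the choices of indices are made as before. The two signs in step $j$ equal $(\xi,\xi')$ with probability

$$\tfrac14\bigl[(1+a\xi)(1+a'\xi')+c_j\xi\xi'\bigr].$$

These numbers are nonnegative. Each sign separately has the same conditional law as under $\mathbb P$, while their product has mean $aa'+c_j$.

When $c_j\ne0$, the relative entropy of this step with respect to $\mathbb P$ is at most its $\chi^2$-divergence, which is

$$\frac{c_j^2}{(1-a^2)(1-a'^2)}\le2\delta_j^2.$$

By the chain rule, for large $m$,

$$D(\mathbb Q\,\|\,\mathbb P)\le2\delta^2\ell+\ell'/8\le\delta^2m.\tag{11}$$

*The conditional means stay small.* For $i\in I$, let $\beta_i:=\mathbb E_{\mathbb P}[\sigma_i\mid\sigma_{J\setminus i}]^2$, and define $\beta_i'$ likewise. For $0\le j<\ell$, let $Z_j$ be the average of $\mathbb E_{\mathbb P}[\beta_i+\beta_i'\mid\mathcal F_j]$ over the indices of $I$ that are unrevealed after step $j$.

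The sequence $Z_j$ is a martingale under $\mathbb Q$. Indeed, given the next index, each conditional expectation of a $\beta_i$ or a $\beta_i'$ is updated using only one of the two new signs, whose law is unchanged. Moreover, deleting a uniformly random term from an average preserves its expectation.

By (9), $\mathbb EZ_0\le640\varepsilon$. Doob's inequality therefore gives

$$\mathbb Q\bigl[\max_jZ_j>\delta/2\bigr]\le1280\varepsilon/\delta<0.02.\tag{12}$$

By Jensen's inequality, in step $j$ we have $\mathbb E_{\mathbb Q}[a^2+a'^2\mid\mathcal F_{j-1}]\le Z_{j-1}$. So, if $X_{j-1}\ne0$ and $Z_{j-1}\le\delta/2$, Markov's inequality yields

$$\mathbb E_{\mathbb Q}\bigl[|X_j|-|X_{j-1}|\bigm|\mathcal F_{j-1}\bigr]\le\tfrac12Z_{j-1}-\delta_j(1-4Z_{j-1})\le\tfrac34\delta-\delta_j.\tag{13}$$

This is at most $-\delta/4$ in the first phase and at most $-1/5$ in the second.

*Hitting the target.* Let $\tilde X_j$ be the following Markov chain, started at $|X_0|$. From $0$ it moves to $1$. From a positive integer it moves by $\pm1$, with mean $-\delta/4$ in the first phase and $-1/5$ in the second.

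The two processes can be coupled so that $|X_j|\le\tilde X_j$ as long as $Z_0,\dots,Z_{j-1}\le\delta/2$. To see this, note that they have the same parity. If they differ by at least $2$, one step cannot reverse their order. If they are equal, then either both are at $0$, or (13) makes a downward step at least as likely for $|X|$ as for $\tilde X$.

Suppose that $|X_0|\le600\varepsilon m$. Generate $\tilde X$ from independent $\pm1$ increments, which are overridden at $0$. By Hoeffding's inequality, with probability $1-o(1)$ their sum over every time interval is within $m^{2/3}$ of its mean. The total downward drift in the first phase is

$$(\ell-\ell')\delta/4\ge\delta m/44>2000\varepsilon m.$$

So, with probability $1-o(1)$, the chain visits $0$ in the first phase, ends that phase at height at most $m^{2/3}+1$, and visits $0$ in the first half of the second phase.

In the second phase the chain is positive recurrent with period $2$. Its stationary mass $\pi_0$ at $0$ satisfies $\pi_0=(1-\pi_0)/5$, so $\pi_0=1/6$. Also, $\tilde X_\ell$ is even because $|J|\equiv s\pmod 2$. Applying the convergence theorem from the first visit to $0$ in this phase, we find that $\tilde X_\ell=0$ with probability $2\pi_0+o(1)=\frac13+o(1)$.

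Together with (10) and (12), this gives

$$\mathbb Q[X_\ell=0]\ge\tfrac13-0.03-o(1)\ge\tfrac14.$$

Every event $\mathcal E$ satisfies $\mathbb Q[\mathcal E]\ln(1/\mathbb P[\mathcal E])\le D(\mathbb Q\|\mathbb P)+\ln2$. The lemma now follows from (11). □

**Proof of Proposition 11.** For $S\subseteq[m]$, call $\{\sigma:(S,\sigma)\in U\}$ the fiber over $S$. Discard the fibers with fewer than $e^{-2\varepsilon m}2^m$ elements. For large $m$, the remaining set $U'$ has

$$|U'|\ge|U|/2\ge e^{-2\varepsilon m}4^m.$$

Draw $(S,\sigma)$ and $(S',\sigma')$ independently and uniformly from $U'$. Given $S$ and $S'$, the vectors $\sigma$ and $\sigma'$ are independent and dense. Each value of $S$ has probability at most $e^{2\varepsilon m}2^{-m}$. Hence an event concerning $(S,S')$ is at most $e^{4\varepsilon m}$ times as likely as it is for two independent uniform subsets.

Put $J:=S\cap S'$. For uniform subsets, $|J|<m/5$ has probability at most $e^{-m/200}$. We also apply Lemma 13 to each remaining fiber, recalling that an index predictable in $J$ is predictable in both $S$ and $S'$. Outside an event of probability at most $3e^{4\varepsilon m-m/200}=o(1)$, we then have $|J|\ge m/5$, and fewer than $m/20$ indices are predictable in $J$ for each of the two vectors. In that case $J$ contains a set $I$ as in Lemma 14.

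It remains to check the parity. The matrix with entries $(-1)^{|S\cap S'|}$ has operator norm $2^{m/2}$. Therefore

$$\bigl|\mathbb E(-1)^{|J|}\bigr|\le2^{m/2}\sum_{S_0\subseteq[m]}\mathbb P[S=S_0]^2\le2^{-m/2}e^{2\varepsilon m}=o(1).$$

So all the hypotheses of Lemma 14 hold with probability at least $1/3$. For large $m$, the proportion of adjacent ordered pairs in $U$ is consequently at least

$$\frac14\cdot\frac13\cdot\frac1{16}\,e^{-4\delta^2m}\ge e^{-5\delta^2m}.$$

This proves the proposition with $C=5\cdot10^{10}$. □
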